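# Undecidable termination and noncomputable limits of the expert imitation iteration for stochastic linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how far a convergence theory can go for the inverse reinforcement learning (IRL) iteration of Sun and Jia. We construct fixed stochastic linear-quadratic problems, with rational data, one input and one Brownian motion, on which the iteration simulates register machines in exact arithmetic. The learner uses the expert's control weight and starts from a positive definite state weight below the expert's. In one problem with control-dependent noise, the learned gain stays a fixed distance from the expert's while a universal machine runs, and converges to it if the machine halts. Termination at any sufficiently small fixed tolerance is therefore undecidable, and no computable function bounds the iteration count of convergent runs. In two further problems with control-dependent noise, convergence of the weight is $\Sigma^0_2$-complete, and a convergent run has a noncomputable limit. Convergence remains undecidable with state-dependent noise alone. The simulation survives every nonsummable damping of the weight update. The state dimension is large and the initial weights are specially chosen. Finally, a two-dimensional example illustrates the mechanism.

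*Keywords:* inverse reinforcement learning, stochastic linear-quadratic problem, undecidability, iteration complexity.

## 1. Introduction

Inverse optimal control [1] and inverse reinforcement learning (IRL) [2] look for a cost under which an observed behavior is optimal. For deterministic linear-quadratic (LQ) problems, Xue et al. [3] proposed to alternate policy correction with reconstruction of the state weight. Sun and Jia [4] carried this scheme over to Itô systems with state- and control-dependent noise. Their Theorem 3.2 asserts convergence whenever the initial weight lies below some weight that reproduces the expert. Cao et al. [5] used the same update in mean-field control, and Du et al. [6] studied inverse LQ problems with Poisson jumps. Nguyen and Dao [7] replaced iteration by convex programming for discrete-time systems.

The proof of [4, Theorem 3.2] has a gap, located in Remark 5.6 below, and the statement fails. One would like to replace it by an exact test on the initial weight, together with an iteration bound and a rate for the runs that converge. We show that none of the three can be given in a computable form valid for all problems.

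Computation by dynamical systems has a long history. Branicky [8] simulated machines by differential equations, and Graça et al. [9] did so with polynomial ones. Andrade et al. [10] proved that continuous-time replicator learning is Turing complete. More recently, Korda [11] proved that Lyapunov stability of polynomial vector fields is undecidable, and Bournez [12] studied polynomial computations that survive Euler discretization. Positivity of orbits was shown to be undecidable for polynomial maps, including homogeneous quadratic ones, in [13]. We claim no novelty for undecidability of general polynomial dynamics. Those results do not apply directly to the IRL iteration, whose update comes from a Lyapunov operator with one noise channel, increases the weight monotonically, and sets its own effective step size.

In this article, we first prove that every rational homogeneous quadratic map drives the gain error of some single-input problem on an invariant subspace. Secondly, we construct a quadratic map whose Euler scheme simulates a given machine for all sufficiently small relative steps. One register of the machine controls the growth of the learned weight. We then obtain the following results, for exact arithmetic and specially chosen initial weights that satisfy the hypothesis of [4].

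- With control-dependent noise, reaching a fixed accuracy can take as many iterations as a universal machine takes to halt (Theorem 5.2).
- With control-dependent noise, convergence of the weight is $\Sigma^0_2$-complete, which matches the upper bound. A convergent run can have a noncomputable limit and obey no computable rate (Theorem 5.4).
- With state-dependent noise alone, convergence is still undecidable (Theorem 5.5).

Section 2 recalls the iteration and the machine model. Section 3 realizes quadratic maps by LQ problems, and Section 4 simulates machines by quadratic maps. Section 5 proves the three results, and Section 6 gives a small example.

**Notations.** $\mathbb S^n$ denotes the real symmetric $n\times n$ matrices, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the spectral norm. We write $\mathbf e_j$ for unit vectors and $\mathbf 1$ for the all-ones vector. For a homogeneous quadratic map $g:\mathbb R^k\to\mathbb R^k$, let $\bar g$ be the linear map on $\mathbb S^k$ with $\bar g(ss^\top)=g(s)$, and let $\Lambda_g=\max_{|s|=1}|g(s)|$.

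## 2. Problem formulation and some preliminaries

### 2.1. The expert agent

Both agents control the system
$$dX=(AX+Bu)\,dt+(CX+Du)\,dW,$$
where $X\in\mathbb R^n$, the control $u$ is scalar, and $W$ is a one-dimensional Brownian motion. The expert minimizes $\mathbb E\int_0^\infty(X^\top Q_TX+u^2)\,dt$ with $Q_T>0$. A gain $K$ is a *stabilizer* if $u=KX$ makes the system mean-square stable.

A *problem* is a tuple $(A,B,C,D,Q_T)$ for which some $P_T>0$ and some stabilizer $K_T$ satisfy
$$P_TA+A^\top P_T+C^\top P_TC+Q_T=H_TK_T^\top K_T,\qquad H_TK_T=-(B^\top P_T+D^\top P_TC),\tag{1}$$
where $H_T=1+D^\top P_TD$. By completion of squares, $K_T$ is then the optimal gain. The problem is *rational* if all these matrices are rational. A state weight is *equivalent* to $Q_T$ if it gives the same optimal gain.

Put $F=A+BK_T$, $G=C+DK_T$ and
$$\mathcal L(P)=PF+F^\top P+G^\top PG.$$
We use the following standard fact [14, Theorem 1]. The closed loop $(F,G)$ is mean-square stable if and only if $\mathcal L(P)<0$ for some $P>0$. In that case $\mathcal T=-\mathcal L^{-1}$ exists and preserves positive definiteness and semidefiniteness.

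### 2.2. The learner agent and the IRL iteration

The learner knows $K_T$ exactly and uses the correct control weight $R=1$. We allow any damping sequence with
$$0<\alpha_i\le1,\qquad \sum_i\alpha_i=\infty.\tag{2}$$
The *undamped* choice $\alpha_i\equiv1$ gives Algorithm 1 of [4].

> **Algorithm 1.** Choose $Q^0>0$. For $i=0,1,\dots$:
> 1. Solve $\mathcal L(P^i)=-Q^i-K_T^\top K_T$.
> 2. Set $H_i=1+D^\top P^iD$ and $K^{i+1}=-H_i^{-1}(B^\top P^i+D^\top P^iC)$.
> 3. Set $Q^{i+1}=(1-\alpha_i)Q^i+\alpha_i\big[H_i(K^{i+1})^\top K^{i+1}-A^\top P^i-P^iA-C^\top P^iC\big]$.
> 4. Stop if $\|Q^{i+1}-Q^i\|\le\mathrm{tol}$.

A *run* is the infinite sequence obtained by omitting step 4. It *converges* if $Q^i$ converges. Define
$$\mathcal M(Q)=\mathcal T(Q)B+G^\top\mathcal T(Q)D,\qquad \mathcal N(Q)=D^\top\mathcal T(Q)D,$$
and put $e_i=(K_T-K^{i+1})^\top$ and $s_i=H_ie_i$.

**Lemma 2.1.** *Every run satisfies $H_i\ge1$ and*
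$$Q^{i+1}=Q^i+\frac{\alpha_i}{H_i}s_is_i^\top,\qquad s_i=\mathcal M(Q^i-Q_T),\qquad H_i=H_T+\mathcal N(Q^i-Q_T).\tag{3}$$
*It converges if and only if $\operatorname{tr}Q^i$ is bounded. In that case $K^i\to K_T$, and the limit $Q^*$ is equivalent to $Q_T$.*

*Proof.* Expanding step 1 and using step 2 gives
$$-Q^i=P^iA+A^\top P^i+C^\top P^iC+H_i\big(K_T^\top K_T-K_T^\top K^{i+1}-(K^{i+1})^\top K_T\big).$$
Adding this to the bracket in step 3 leaves $H_ie_ie_i^\top$. This proves the first identity, and by induction $Q^i>0$, $P^i>0$ and $H_i\ge1$.

Next, $s_i=K_T^\top+P^iB+G^\top P^iD$. By (1), this expression vanishes when $P^i$ is replaced by $P_T$. Also $P^i-P_T=\mathcal T(Q^i-Q_T)$. The other two identities follow.

Since $Q^i$ increases, it converges exactly when its trace is bounded. Then $s_i$ and $H_i$ converge and $\sum\alpha_i|s_i|^2/H_i<\infty$, so $s_i\to0$ by (2). Passing to the limit in steps 1 and 2 gives (1) for the weight $Q^*$. ∎

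### 2.3. Register machines

A *machine* has states $\{0,\dots,S\}$, a number $d\ge2$ of integer registers, and two maps
$$\psi:\{0,\dots,S\}\times\{0,1\}^d\to\{0,\dots,S\},\qquad \delta:\{0,\dots,S\}\to\{-1,0,1\}^d.$$
On input $N\in\mathbb N$ it starts from $\gamma_0=0$ and $\mathsf r_0=(N,0,\dots,0)$, and evolves by
$$\gamma_{\ell+1}=\psi(\gamma_\ell,\text{zero pattern of }\mathsf r_\ell),\qquad \mathsf r_{\ell+1}=\mathsf r_\ell+\delta(\gamma_{\ell+1}).$$
The zero pattern has a $1$ at each register that equals zero. The last entry of $\mathsf r_\ell$ is the *output* $o_\ell$.

Such machines compute all partial recursive functions [15]. Fix a universal machine $\mathsf U$ with a designated halting state, and let $\mathsf T(N)\le\infty$ be the first time it enters that state. Then $\{N:\mathsf T(N)<\infty\}$ is $\Sigma^0_1$-complete. If $\mathcal W_N$ denotes the $N$th recursively enumerable set, then $\{N:\mathcal W_N\text{ is finite}\}$ is $\Sigma^0_2$-complete [16].

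## 3. Realization of quadratic maps by stochastic LQ problems

**Definition 3.1.** Let $g$ be a homogeneous quadratic map on $\mathbb R^k$ and let $\kappa\ge0$. A problem with $n\ge k$ *realizes* $(g,\kappa)$ if, for all $Z\in\mathbb S^k$,
$$\mathcal M(\operatorname{diag}(Z,0))=(\bar g(Z),0),\qquad \mathcal N(\operatorname{diag}(Z,0))=\kappa\operatorname{tr}Z.$$

Suppose that $Q^0-Q_T$ is supported on the leading $k\times k$ block of such a problem. By (3), $s_i$ stays in $\mathbb R^k\times\{0\}$. Dropping the zeros, we have
$$s_{i+1}=s_i+\frac{\alpha_i}{H_i}g(s_i),\qquad H_{i+1}=H_i+\frac{\alpha_i}{H_i}\kappa|s_i|^2.\tag{4}$$

For a linear map $\Pi:\mathbb S^k\to\mathbb S^{k'}$, write $\Pi(P)_{ab}=\operatorname{tr}(J_{ab}P)$ with $J_{ab}\in\mathbb S^k$. Call $\Pi$ *strictly positive* if the block matrix $(J_{ab})$ is positive definite. This is an open condition.

The next lemma combines Choi's factorization [17] with a Laguerre filter bank [18]. The filters let one Brownian motion do the work of many.

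**Lemma 3.2.** *Let $k'\in\{k,k+1\}$, let $\Pi:\mathbb S^k\to\mathbb S^{k'}$ be rational and strictly positive, and let $\phi>0$ be rational. Denote the leading $k\times k$ block of $\Pi$ by $\Pi_{11}$. Denote the remaining blocks by $\Pi_{12}\in\mathbb R^k$ and $\Pi_{22}\in\mathbb R$, taken to be zero if $k'=k$.*

*Suppose that $\mathcal T_1=(\phi\,\mathrm{Id}-\Pi_{11})^{-1}$ exists and $\mathcal T_1(I)>0$. Then there is a rational problem such that, for $Z\in\mathbb S^k$ and $P_1=\mathcal T_1(Z)$,*
$$\mathcal M(\operatorname{diag}(Z,0))=(P_1\mathbf e_1+\Pi_{12}(P_1),0),\qquad \mathcal N(\operatorname{diag}(Z,0))=\Pi_{22}(P_1).$$
*It has $D=0$ exactly when $k'=k$.*

*Proof.* **The closed loop.** By the $LDL^\top$ factorization and Lagrange's four-square theorem, $(J_{ab})$ is a sum of matrices $vv^\top$ with rational $v$. Reshaping these vectors gives
$$\Pi(P)=\sum_{l=1}^r\Gamma_l^\top P\Gamma_l,\qquad \Gamma_l\in\mathbb Q^{k\times k'}.$$

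Let $F_0$ be the $r\times r$ lower triangular matrix with $-\frac12$ on the diagonal and $-1$ below it. It is Hurwitz and $F_0+F_0^\top=-\mathbf 1\mathbf 1^\top$. Hence $\varphi(t)=e^{F_0t}\mathbf 1$ satisfies $\int_0^\infty\varphi\varphi^\top dt=I$.

Put $\Gamma=[\Gamma_1\cdots\Gamma_r]$, $\hat F=F_0\otimes I_{k'}$ and $U=\mathbf 1\otimes I_{k'}$. Let $E:\mathbb R^k\to\mathbb R^{k'}$ be the inclusion. Let $\mathbf e=\mathbf e_{k+1}$ if $k'=k+1$, and $\mathbf e=0$ otherwise. Define
$$F=\begin{bmatrix}-\frac\phi2I&0\\0&\hat F\end{bmatrix},\quad G=\begin{bmatrix}0&\Gamma\\UE&0\end{bmatrix},\quad B=\begin{bmatrix}\mathbf e_1\\0\end{bmatrix},\quad D=\begin{bmatrix}0\\U\mathbf e\end{bmatrix}.$$

Given $P_1\in\mathbb S^k$, let
$$P_2=\int_0^\infty e^{\hat F^\top t}\Gamma^\top P_1\Gamma e^{\hat Ft}dt,\qquad P=\operatorname{diag}(P_1,P_2).$$
Since $\Gamma e^{\hat Ft}U=\sum_l\varphi_l(t)\Gamma_l$, we have $U^\top P_2U=\Pi(P_1)$. Block multiplication now gives
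$$\mathcal L(P)=\operatorname{diag}(-\phi P_1+\Pi_{11}(P_1),0),\qquad G^\top PD=(\Pi_{12}(P_1),0),\qquad D^\top PD=\Pi_{22}(P_1).$$
These are the asserted formulas, provided the closed loop is stable.

To check stability, take $P_1=\mathcal T_1(I)$, so that $P_2\ge0$. Take $Y>0$ with $Y\hat F+\hat F^\top Y=-I$. For small $t>0$, the matrix $P+\operatorname{diag}(0,tY)$ is positive definite, and its image under $\mathcal L$ is
$$\operatorname{diag}(-I+tE^\top U^\top YUE,\,-tI)<0.$$

**The expert.** For a small rational $t>0$, set
$$P_T=t\mathcal T(I),\qquad K_T=-t\mathcal M(I)^\top,\qquad Q_T=tI-K_T^\top K_T>0,$$
and put $A=F-BK_T$ and $C=G-DK_T$. Then
$$\mathcal L(P_T)=-Q_T-K_T^\top K_T,\qquad K_T+B^\top P_T+D^\top P_TG=0.$$
These equations are equivalent to (1). ∎

For a homogeneous quadratic map $q$ on $\mathbb R^{k-1}$, a sign $\sigma\in\{-1,0,1\}$ and $\varepsilon>0$, define
$$g_{\sigma,\varepsilon}(a,z)=\big(a^2+\sigma\varepsilon|z|^2,\ az+\varepsilon q(z)\big).\tag{5}$$

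**Theorem 3.3 (Realization).**

1. *For every rational homogeneous quadratic $g$ and all sufficiently large rational $\kappa$, some rational problem with $D\ne0$ realizes $(g,\kappa)$.*
2. *For every rational homogeneous quadratic $q$ and all sufficiently small rational $\varepsilon>0$, some rational problem with $D=0$ realizes $(g_{1,\varepsilon},0)$.*

*Proof.* For part 1, take $k'=k+1$, $\phi=1$ and
$$\Pi_{11}(P)=\frac{\operatorname{tr}P}{2k}I,\qquad \Pi_{12}(P)=\bar g(P-\Pi_{11}(P))-P\mathbf e_1,\qquad \Pi_{22}(P)=\frac\kappa2\operatorname{tr}P.$$
The matrix $(J_{ab})$ has diagonal blocks $\frac1{2k}I_{k^2}$ and $\frac\kappa2I_k$, and its off-diagonal block does not depend on $\kappa$. So $\Pi$ is strictly positive for large $\kappa$. Since $\mathcal T_1(Z)=Z+\frac{\operatorname{tr}Z}kI$, Lemma 3.2 gives the claim.

For part 2, let $\Pi_0(Z)$ be the symmetric matrix with first column $\bar g_{1,1}(Z)$ and trailing block $\kappa_0(\operatorname{tr}Z)I_{k-1}$. Its first entry is $\operatorname{tr}Z$, so $\Pi_0$ is strictly positive for a large rational $\kappa_0$. Put $k'=k$ and
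$$\mathcal T_1=(1-\varepsilon)\mathrm{Id}+\varepsilon\Pi_0,\qquad \phi=(1-\varepsilon)^{-1},\qquad \Pi=\varepsilon\phi\,\Pi_0\mathcal T_1^{-1}.$$
Then $\phi\,\mathrm{Id}-\Pi=\mathcal T_1^{-1}$. As $\varepsilon\to0$, we have $\mathcal T_1\to\mathrm{Id}$ and $\Pi/\varepsilon\to\Pi_0$. Thus Lemma 3.2 applies for small $\varepsilon$. Finally, for $s=(a,z)$,
$$\mathcal T_1(ss^\top)\mathbf e_1=(1-\varepsilon)as+\varepsilon g_{1,1}(s)=g_{1,\varepsilon}(s).\qquad∎$$

## 4. Simulation of machines by quadratic maps

We first simulate a machine by a piecewise linear equation, using the two-phase clock of Branicky [8]. Let $x_{\rm out}$ denote the last coordinate of $x\in\mathbb R^{d+4}$, and put $x[N]=(1,0,0,0,N,0,\dots,0)$.

**Lemma 4.1.** *For every machine there are $\epsilon_0>0$ and a bounded vector field $f$ on $\mathbb R^{d+4}$, built from rational affine functions and absolute values, with the following property. Let $x(\cdot)$ be absolutely continuous, with*
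$$x(0)=x[N],\qquad |\dot x-f(x)|\le\frac{\epsilon_0}{N+1}e^{-t}\quad\text{for almost all }t\ge0.$$
*Then for some $\rho\in[0.99,1.01]$,*
$$|x_{\rm out}(t)-\rho\,o_{\lfloor t/2\pi\rfloor}|\le1.1\qquad\text{for all }t\ge0.$$

*Proof.* **The field.** Maxima and minima can be written with absolute values. Let
$$\chi_1(t)=\min(1,\max(0,2-3|t|)),\qquad \chi_0=1-\chi_1.$$
Thus $\chi_1=1$ for $|t|\le\frac13$, and $\chi_1=0$ for $|t|\ge\frac23$. Define
$$\operatorname{rd}(v)=\sum_\gamma\gamma\,\chi_1(v-\gamma),\qquad \hat\delta(v)=\sum_\gamma\delta(\gamma)\chi_1(v-\gamma),$$
$$\Psi(v,c)=\sum_{\gamma}\sum_{b\in\{0,1\}^d}\psi(\gamma,b)\min\{\chi_1(v-\gamma),\chi_{b_1}(c_1),\dots,\chi_{b_d}(c_d)\}.$$
Write $[t]_b=\max(-b,\min(t,b))$ and $x=(\xi_1,\xi_2,v_1,v_2,c)$. With $m_\pm=\max(0,[\pm\xi_2]_2)$ and $M=5(S+1)$, the field $f$ is given by
$$\dot\xi_1=-[\xi_2]_2,\qquad \dot\xi_2=[\xi_1]_2,$$
$$\dot v_1=M[\Psi(v_2,c)-v_1]_{m_+},\qquad \dot v_2=M[\operatorname{rd}(v_1)-v_2]_{m_-},\qquad \dot c_j=[\hat\delta_j(v_1)]_{m_-/2}.$$

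**The clock.** Put $\epsilon=\epsilon_0/(N+1)$ and $\zeta=\xi_1+\mathrm i\xi_2$. While $|\zeta|<2$, the derivative of $e^{-\mathrm it}\zeta$ is at most $\epsilon e^{-t}$ in modulus. So $|\zeta|\le1+\epsilon$ at all times, and there are $\rho,t_*$ with
$$|\rho-1|\le\epsilon,\qquad |t_*|\le2\epsilon,\qquad |\xi_2(t)-\rho\sin(t-t_*)|\le\epsilon e^{-t}.$$

Replace $m_\pm$ by $\rho\max(0,\pm\sin(t-t_*))$. If $t_*<0$, extend $(v_1,v_2,c)$ to $[t_*,0]$ as a constant. Then $(v_1,v_2,c)$ solves the resulting equations with a forcing term of $L^1$ norm $O(\epsilon)$. At time $t_*$ it differs from $(0,0,\rho\mathsf r_0)$ by $O((N+1)\epsilon)=O(\epsilon_0)$. Choose $\epsilon_0\le0.01$ so that this initial discrepancy and the $L^1$ norm add up to at most $0.01$.

**One machine step.** Let $t^{(\ell)}=t_*+2\pi\ell$. We show by induction that, at time $t^{(\ell)}$:

- $v_1$ and $v_2$ are within $\frac14$ of $\gamma_\ell$;
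- $c-\rho\mathsf r_\ell$ equals the initial discrepancy in $c$ plus the integral of its forcing so far.

During the next half-period $m_-=0$, so only the forcing moves $v_2$ and $c$. Hence $\Psi(v_2,c)=\gamma_{\ell+1}$. The distance $V=|v_1-\gamma_{\ell+1}|$ starts below $S+\frac13$ and obeys
$$\dot V\le-M\min(V,m_+)+|\text{forcing}|.$$
We have $m_+\ge\frac15$ on an interval of length one. By the choice of $M$, the distance $V$ cannot exceed $\frac15$ throughout that interval. Once $V\le\frac15$, it stays below $0.21$ until $t^{(\ell+1)}$.

During the second half-period, therefore, $\operatorname{rd}(v_1)=\gamma_{\ell+1}$ and $\hat\delta(v_1)=\delta(\gamma_{\ell+1})$. The same argument brings $v_2$ within $0.21$ of $\gamma_{\ell+1}$. Apart from forcing, $c$ changes by
$$\delta(\gamma_{\ell+1})\int \tfrac12m_-\,dt=\rho\,\delta(\gamma_{\ell+1}).$$
This completes the induction.

It also shows that $|x_{\rm out}-\rho o_\ell|\le1.02$ on $[t^{(\ell)},t^{(\ell+1)}]$. Shifting time by $t_*$ changes $x_{\rm out}$ by at most $0.04$. ∎

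Next we pass to a homogeneous quadratic recursion with steps that we do not get to choose. Write
$$\overline\beta(o)=\max(2^o,3^o),\qquad \underline\beta(o)=\min(2^o,3^o).$$

**Proposition 4.2.** *For every machine there are a rational homogeneous quadratic map $q$, a number $r_0\in(0,1]$, rational vectors $z[N]$ and rational diagonal matrices $\Delta[N]\ge0$ with*
$$|z[N]|\le1,\qquad \operatorname{tr}\Delta[N]=1,\qquad \bar q(\Delta[N])=-z[N].\tag{6}$$
*Both families are computable in time polynomial in the bit length of $N$, and they have the following property. Let $\omega>0$, $\eta_i>0$ and*
$$z_0=\omega z[N],\qquad z_{i+1}=z_i+\eta_iq(z_i),\qquad \mathcal E_I=\sum_{i<I}\eta_i|z_i|^2.\tag{7}$$
*Call step $i$ admissible if $\eta_i|z_i|\le r_0$.*

1. *If all steps $i<I$ are admissible, then*
$$\mathcal E_I\le\frac\omega4\sum_{\ell=0}^I\overline\beta(o_\ell).$$
2. *If all steps are admissible and $\sum\eta_i=\infty$, then for every $I$,*
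$$\sum_{i\ge I}\eta_i|z_i|^2\ge\frac\omega{100}\sum_{\ell\ge I}\underline\beta(o_\ell).$$

*Proof.* Replacing $(z_i,\eta_i)$ by $(z_i/\omega,\omega\eta_i)$ reduces the claim to $\omega=1$. Implied constants below depend only on the machine, and a prime denotes the next iterate.

**The map.** Listing the absolute values in the field of Lemma 4.1, we can write
$$y_j^*(x)=|L_j(1,x,y^*(x))|\quad(1\le j\le J),\qquad f(x)=L(1,x,y^*(x)).$$
Here $L_j$ and $L$ are rational linear maps, $L_j$ involves $y_l$ only for $l<j$, and $L$ involves $y_l$ only for $l\le J$. Let $L_{J+1}$ be the last component of $L$, and let $y^*_{J+1}$ be the last component of $f$.

On vectors $z=(h,w,\hat x,\hat y_1,\dots,\hat y_{J+1},p)$, define
$$\begin{aligned}
q_h&=-6h^2,\qquad q_w=-4hw,\qquad q_{\hat x}=-4h\hat x+hL(w,\hat x,\hat y),\\
q_{\hat y_j}&=-4h\hat y_j+L_j(w,\hat x,\hat y)^2-\hat y_j^2\qquad(j\le J),\\
q_{\hat y_{J+1}}&=-6h\hat y_{J+1}+hL_{J+1}(w,\hat x,\hat y)-w\hat y_{J+1},\\
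q_p&=\big(\tfrac12\hat y_{J+1}-3h\big)p.
\end{aligned}$$
We follow the ratios
$$\theta=\frac hw,\quad x=\frac{\hat x}w,\quad y_j=\frac{\hat y_j}w\ \ (j\le J),\quad y_{J+1}=\frac{\hat y_{J+1}}h,\quad \tau=\frac{\eta h}{1-4\eta h}.$$
Let $\nu=\nu_0/(N+1)$, where $\nu_0$ is a small rational constant. Define $z[N]$ by
$$h=\nu^8,\qquad w=\nu^6,\qquad p=\nu^4/10,\qquad x=x[N],\qquad y=y^*(x[N]).$$
Then $\theta_0=\nu^2$, and the $\ell^1$ norm of $z[N]$ is at most $1$ for small $\nu_0$.

Put $b_j=|L_j(1,x,y)|$ for $j\le J$, and $b_{J+1}=L_{J+1}(1,x,y)$. Substitution in (7) gives
$$\theta'=(1-2\tau)\theta,\qquad x'=x+\tau L(1,x,y),\qquad y_j'=(1-\mu_j)y_j+\mu_jb_j,$$
where
$$\mu_j=\frac\tau\theta(b_j+y_j)=\frac{\eta\,(|L_j(w,\hat x,\hat y)|+\hat y_j)}{1-4\eta h}\quad(j\le J),\qquad \mu_{J+1}=\frac{\eta w}{1-6\eta h}\ge\frac\tau\theta.$$

Choose $r_0$ so small that an admissible step has $\mu_j\le1$ for all $j$, and multiplies each of $h,w,p$ by a number in $[\frac12,\frac32]$. Then $h,w,p$ stay positive, and $y_j\ge0$ for $j\le J$. Consequently,
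$$\tau\le\theta,\qquad \frac\tau\theta\min(1,|b_j-y_j|)\le\mu_j\le1\quad(j\le J+1).\tag{8}$$
With $t_i=\sum_{l<i}\tau_l$, we also have $\theta_i\le\nu^2e^{-2t_i}$.

**Tracking.** Choose $\Lambda\ge1+\sup|f|$ that bounds the Lipschitz constants of $f$ and of each $y_j^*$. Let it also bound the Lipschitz constants of $L$ and $L_j$ with respect to the maximum norm in $y$. Put $c_j=2(4\Lambda)^j$, and require $\Lambda c_{J+1}\nu_0\le1$. We claim that, at every iterate,
$$|y_j-y_j^*(x)|\le c_j\sqrt\theta\qquad(j\le J+1).\tag{9}$$
This holds initially. Assume it at one iterate, fix $j$, and put
$$u=c_j\sqrt\theta\le1,\qquad v=|y_j-y_j^*(x)|.$$

The induction hypothesis gives $|b_j-y_j^*(x)|\le u/4$ and $|L(1,x,y)|\le\Lambda$. During the step, $y_j^*(x)$ therefore moves by at most $\Lambda^2\tau$, and $u$ decreases by at most $2\tau$. So it suffices to prove
$$|y_j'-y_j^*(x)|\le u-3\Lambda^2\tau.$$
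The left side is at most $v-\mu_j(v-u/4)$. There are two cases.

- If $v\ge u/2$, then $|b_j-y_j|\ge u/4$. By (8), the left side is at most $u-\tau u^2/(16\theta)\le u-4\Lambda^2\tau$.
- If $v<u/2$, the left side is at most $u/2$. Here $u/2\ge4\Lambda\sqrt\theta\ge4\Lambda^2\theta\ge4\Lambda^2\tau$.

This proves (9).

Interpolate the points $(t_i,x_i)$ of the admissible steps linearly. By (8) and (9), the resulting path satisfies $|\dot x-f(x)|=O(\nu e^{-t})$. If its time interval is bounded, continue it by an exact solution of $\dot x=f(x)$. For small $\nu_0$, Lemma 4.1 applies to this path.

**The coordinate $p$.** By (9), $y_{J+1}$ is bounded. Therefore
$$\begin{aligned}
\log\frac{p'^2}{h'}-\log\frac{p^2}h&=2\log\big(1+\eta h(\tfrac12y_{J+1}-3)\big)-\log(1-6\eta h)\\
&=\tau y_{J+1}+O(\tau^2)=x'_{\rm out}-x_{\rm out}+O(\tau\sqrt\theta).
\end{aligned}$$
The errors sum to $O(\nu)$, since $\sqrt\theta-\sqrt{\theta'}\ge\tau\sqrt\theta$. Initially $p^2/h=1/100$ and $x_{\rm out}=0$.

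Say that step $i$ lies in *epoch* $\ell$ if $2\pi\ell\le t_i<2\pi(\ell+1)$. For small $\nu_0$, every such step satisfies $i\ge\ell$ and
$$\big|\log(100\,p_i^2/h_i)-\rho o_\ell\big|\le1.2.$$
The numbers $\eta_ih_i=\tau_i/(1+4\tau_i)$ sum to at most $7$ over an epoch, and to at least $6$ over a completed one. Also $2<e^\rho<3$. Hence
$$\frac1{100}\underline\beta(o_\ell)\le\sum_{i\text{ in epoch }\ell}\eta_ip_i^2\le\frac{24}{100}\overline\beta(o_\ell),\tag{10}$$
where the lower bound requires the epoch to be completed.

**The other coordinates.** Each step divides $w/\theta$ by $(1+4\tau)(1-2\tau)$, which is at least $e^\tau$ for $\tau\le0.1$. So
$$\eta_iw_i^2\le\tau_iw_i/\theta_i\le\nu^4\tau_ie^{-t_i}.$$
By (9) and the bound on the speed of $x$,
$$|(h,w,\hat x,\hat y)_i|=O\big(w_i(N+1)(1+t_i)\big).$$
These coordinates therefore contribute $O(\nu^4(N+1)^2)$ in total to $\mathcal E_I$. This is at most $1/100$ for small $\nu_0$. Since $o_0=0$, part 1 follows from (10).

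For part 2, suppose that $\sum\tau_i<\infty$. Then $h_i=h_0\prod_{l<i}(1-6\eta_lh_l)$ is bounded away from zero, which forces $\sum\eta_i<\infty$. So all epochs are completed, and part 2 follows by summing (10) over $\ell\ge I$.

**The matrix $\Delta[N]$.** For each coordinate $j$ of $z$, append two coordinates $\zeta_j^\pm$. Add $(\zeta_j^+)^2-(\zeta_j^-)^2$ to $q_j$, and let the new components of $q$ and $z[N]$ be zero. The new coordinates stay zero, so the analysis above is unchanged.

Give $\Delta[N]$ the entry $\max(\mp z_j[N],0)$ at $\zeta_j^\pm$, and zeros elsewhere. Then add equal nonnegative amounts at $\zeta_1^+$ and $\zeta_1^-$ to make the trace $1$. This gives (6). ∎

## 5. Analysis of Algorithm 1

### 5.1. Reduction to the quadratic recursion

Given a machine, take the objects of Proposition 4.2 and the map $g=g_{\sigma,\varepsilon}$ in (5). Use Theorem 3.3 to choose a rational problem as follows.

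- For $\sigma\in\{-1,0\}$, take $\varepsilon=1$ and realize $(g,\kappa)$ with $\kappa\ge2\Lambda_g/r_0$.
- For $\sigma=1$, take a small $\varepsilon<1$ and realize $(g,0)$ with $D=0$.

Fix a rational $\omega>0$ with $(\omega/\varepsilon)I<Q_T$ and $4(1+\Lambda_q)\omega\le r_0$. Define
$$Q_N^0=Q_T-\frac\omega\varepsilon\operatorname{diag}(0,\Delta[N],0),\tag{11}$$
where the first zero occupies the coordinate $a$ in (5). Then $0<Q_N^0\le Q_T$, so the hypothesis of [4, Theorem 3.2] holds. Neither the problem nor these weights depend on the damping.

**Lemma 5.1.** *The run from $Q_N^0$ has the form $s_i=\lambda_i(a_i,z_i)$, where $\lambda_0=1$, $\lambda_i>0$ and*
$$\lambda_{i+1}=\lambda_i\Big(1+\frac{\alpha_i\lambda_ia_i}{H_i}\Big).$$
*The sequence $z_i$ satisfies (7) with $\eta_i=\varepsilon\alpha_i\lambda_i^2/(H_i\lambda_{i+1})$. Moreover,*
$$a_i=\sigma(\mathcal E_i-\omega),\qquad \operatorname{tr}(Q^{i+1}-Q^i)=a_i(\lambda_{i+1}-\lambda_i)+\varepsilon^{-1}\lambda_{i+1}\eta_i|z_i|^2.\tag{12}$$
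*If $\sigma\le0$, every step is admissible. If $\sigma=1$, step $i$ is admissible whenever $\mathcal E_i\le\omega$.*

*Proof.* By (3) and (6), $s_0=(-\sigma\omega,\omega z[N])$. We first show that the first coordinate of $e_i$ is at least $-\frac12$.

If $\sigma\le0$, then (4) gives
$$|e_{i+1}|\le\frac{|e_i|+\alpha_i\Lambda_g|e_i|^2}{1+\alpha_i\kappa|e_i|^2}\le\max\Big(|e_i|,\frac{\Lambda_g}\kappa\Big).$$
Since $|e_0|\le2\omega$, we get $|e_i|\le r_0/2$ for all $i$. If $\sigma=1$, then $H_i=1$, and by (5) the first coordinate of $e_i=s_i$ is nondecreasing from $-\omega$.

In both cases the stated recursion defines $\lambda_i$, with $\lambda_{i+1}\ge\lambda_i/2>0$. Dividing the first equation of (4) by $\lambda_{i+1}$ gives
$$z_{i+1}=z_i+\eta_iq(z_i),\qquad a_{i+1}=a_i+\sigma\eta_i|z_i|^2.$$
Together with (3), this proves (12).

If $\sigma\le0$, then $\eta_i|z_i|\le2|e_i|\le r_0$. If $\sigma=1$ and $\mathcal E_i\le\omega$, then $a_l\le0$ for $l\le i$. Hence $\lambda_i\le1$ and $\eta_i\le2$. Also $|z_i|\le\omega+\Lambda_q\mathcal E_i\le(1+\Lambda_q)\omega$, so step $i$ is admissible. ∎

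### 5.2. Termination, convergence and rates

Add an output register to the universal machine $\mathsf U$, and decrement it at every step of $\mathsf U$. If $\mathsf U$ halts, increment the output until it equals $8$, and then decrement it forever. Call the resulting machine $\mathsf U'$. Its output satisfies
$$\sum_{\ell\le\mathsf T(N)}\overline\beta(o_\ell)\le2,\tag{13}$$
and
$$\mathsf T(N)<\infty\quad\Longrightarrow\quad 2^8\le\sum_\ell\underline\beta(o_\ell)\le\sum_\ell\overline\beta(o_\ell)<\infty.\tag{14}$$

**Theorem 5.2 (Iteration lower bound).** *There are one rational problem with $D\ne0$, a constant $c_*>0$, and rational weights $0<Q_N^0\le Q_T$ computable in polynomial time, such that the following holds for every $N$ and every damping (2).*

1. *$|K^{i+1}-K_T|\ge c_*$ for all integers $0\le i\le\mathsf T(N)$.*
2. *If $\mathsf T(N)<\infty$, the run converges to an equivalent weight and $K^i\to K_T$.*

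*Proof.* Apply Section 5.1 to $\mathsf U'$ with $\sigma=-1$, so that $a_i=\omega-\mathcal E_i$. Put $\tilde H_i=H_i/\lambda_i$. By (4) and Lemma 5.1,
$$\eta_i=\frac{\alpha_i}{\tilde H_i+\alpha_ia_i},\qquad \tilde H_{i+1}=(1-\eta_ia_i)\tilde H_i+\kappa\eta_i(a_i^2+|z_i|^2).\tag{15}$$

**Before halting.** For $i\le\mathsf T(N)$, Proposition 4.2 and (13) give $\mathcal E_i\le\omega/2$. Thus $\omega/2\le a_i\le\omega$ and $0<\eta_ia_i<1$. In (15), $\tilde H_{i+1}$ is a convex combination of $\tilde H_i$ and $\kappa a_i$, plus $\kappa\eta_i|z_i|^2$. Since $H_0\le H_T$, induction gives
$$\tilde H_i\le H_T+\kappa\omega+\kappa\mathcal E_i.$$
Therefore
$$|e_i|\ge\frac{a_i}{\tilde H_i}\ge c_*:=\frac\omega{2H_T+3\kappa\omega}.$$

**After halting.** Let $\mathsf T(N)<\infty$. By Proposition 4.2 and (14), $\mathcal E_\infty<\infty$, so $a_i$ is bounded.

Suppose that $\sum\eta_i<\infty$. The discrete Gronwall inequality applied to (15) then bounds $\tilde H_i$. So $\eta_i/\alpha_i$ is bounded away from zero, contradicting (2).

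Hence $\sum\eta_i=\infty$, and part 2 of Proposition 4.2 gives $\mathcal E_\infty>2\omega$. Thus $a_i<0$ eventually, and the positive sequence $\lambda_i$ eventually decreases. Both terms of the trace increment in (12) are therefore summable, and Lemma 2.1 finishes the proof. ∎

**Corollary 5.3 (Termination).** *Consider the undamped algorithm on this problem, with any fixed $0<\mathrm{tol}<c_*^2$. Started from $Q_N^0$, it stops if and only if $\mathsf T(N)<\infty$, and it then takes more than $\mathsf T(N)$ iterations. In particular, the set of $N$ for which it stops is $\Sigma^0_1$-complete. No computable function of the input bounds the iteration count of all convergent runs.*

*Proof.* We have $\|Q^{i+1}-Q^i\|=H_i|e_i|^2$. This is at least $c_*^2$ for $i\le\mathsf T(N)$, and tends to zero if $\mathsf T(N)<\infty$. A computable iteration bound would bound every finite $\mathsf T(N)$, and so would decide halting. ∎

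The next result determines the exact complexity of convergence. Its second part adapts Specker's construction of a computable increasing sequence with a noncomputable limit [19].

**Theorem 5.4 (Convergence and rates).** *For each of the following statements there is a rational problem with $D\ne0$ for which it holds.*

1. *There is a computable family of rational weights $0<Q_N^0\le Q_T$ such that, for every damping (2), the run converges if and only if $\mathcal W_N$ is finite. Convergence of the undamped algorithm from rational weights is thus $\Sigma^0_2$-complete.*
2. *There is a rational weight $0<Q^0\le Q_T$ from which, for every damping (2), the run converges to an equivalent weight $Q^*$ and*
$$\limsup_{i\to\infty}\frac{\|Q^*-Q^i\|}{b_i}=\infty$$
*for every computable sequence of positive rationals $b_i\to0$. For the undamped algorithm, $\operatorname{tr}Q^*$ is not a computable real number.*

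*Proof.* Apply Section 5.1 with $\sigma=0$. Then $a_i=0$, $\lambda_i=1$, $\eta_i=\alpha_i/H_i$ and $\operatorname{tr}(Q^i-Q^0)=\mathcal E_i$.

By Proposition 4.2, the run converges if $\sum\overline\beta(o_\ell)<\infty$. Conversely, if it converges, then $H_i$ is bounded and $\sum\eta_i=\infty$. In that case
$$\operatorname{tr}(Q^*-Q^i)\ge\frac\omega{100}\sum_{\ell\ge i}\underline\beta(o_\ell)\qquad\text{for all }i.\tag{16}$$

**Part 1.** Let the machine search forever for new elements of $\mathcal W_N$, decrementing the output at each step. Whenever it finds one, it increments the output back to zero and resumes the search.

If $\mathcal W_N$ is finite, the output eventually decreases forever, and the run converges. Otherwise $o_\ell=0$ infinitely often, and (16) excludes convergence. This proves hardness.

For membership, the undamped iterates are computable rational matrices. By Lemma 2.1, convergence is the $\Sigma^0_2$ statement that some integer bounds all their traces.

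**Part 2.** Let the machine, on input $0$, enumerate an undecidable recursively enumerable set $\mathcal H$ of positive integers without repetition. Besides the output $o$, it keeps a register $o'$. Between discoveries, $o=o'\le0$, and both are decremented at every step. On discovering $j$, the machine uses scratch copies of $j$ to do the following.

1. Decrement $o$ alone $j$ times.
2. Increment $o$ and $o'$ until $o'=0$. At this moment $o=-j$.
3. Decrement $o'$ alone $j$ times, and resume the enumeration.

Each $j\in\mathcal H$ produces an ascent to $-j$, a plateau of length $j$, and a descent. Therefore
$$\sum_\ell\overline\beta(o_\ell)\le2+\sum_{j\ge1}(j+4)2^{-j}<\infty,$$
and the run converges.

Suppose that $\operatorname{tr}(Q^*-Q^i)\le Mb_i$ for all $i$, with $M$ an integer. Given $j$, compute an $i$ with $Mb_i<\omega3^{-j}/100$. By (16), $o_\ell\ne-j$ for all $\ell\ge i$. So $j\in\mathcal H$ if and only if $j$ is discovered within $i$ machine steps. This decides $\mathcal H$, a contradiction. Since $\operatorname{tr}(Q^*-Q^i)\le n\|Q^*-Q^i\|$, the stated limit superior is infinite.

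For the undamped algorithm, a computable $\operatorname{tr}Q^*$ would supply a computable null sequence bounding $\operatorname{tr}(Q^*-Q^i)$. We have just excluded this. ∎

Finally, we remove the control-dependent noise.

**Theorem 5.5 (State-dependent noise only).** *There are one rational problem with $D=0$ and rational weights $0<Q_N^0\le Q_T$, computable in polynomial time, such that the following holds for every damping (2). If $\mathsf T(N)=\infty$, the run converges to an equivalent weight and $K^i\to K_T$. If $\mathsf T(N)<\infty$, then $|K^i|\to\infty$.*

*Proof.* Apply Section 5.1 to $\mathsf U'$ with $\sigma=1$. Then $H_i=1$ and $a_i=\mathcal E_i-\omega$.

Let $\mathsf T(N)=\infty$. If $\mathcal E_i\le\omega/2$, then steps $0,\dots,i$ are admissible, so Proposition 4.2 and (13) give $\mathcal E_{i+1}\le\omega/2$. By induction, $-\omega\le a_i<0$ for all $i$, and $\lambda_i$ decreases. The trace increments in (12) are summable, so the run converges.

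Let $\mathsf T(N)<\infty$, and suppose that $a_i\le0$ for all $i$. Then all steps are admissible and $\eta_i\ge\varepsilon\alpha_i\lambda_i$. If $\sum\alpha_i\lambda_i$ were finite, the product
$$\lambda_i=\prod_{l<i}(1+\alpha_l\lambda_la_l)$$
would be bounded away from zero, contradicting (2). Hence $\sum\eta_i=\infty$. Proposition 4.2 and (14) now give $\mathcal E_\infty>2\omega$, contradicting $a_i\le0$.

So the first coordinate $u_i=\lambda_ia_i$ of $e_i$ is positive at some iteration. By (4) and (5), $u_{i+1}\ge u_i+\alpha_iu_i^2$. Thus $u_i\to\infty$. ∎

**Remark 5.6.** Theorems 5.2, 5.4 and 5.5 contradict [4, Theorem 3.2]. To show $Q^{i+1}\le\hat Q$, the proof there applies a stable Lyapunov operator to $\hat P-P^i\ge0$ and treats the image as negative semidefinite. Only the converse implication is valid: a negative semidefinite image has a positive semidefinite preimage.

Theorem 5.4 also limits any repair. Every sufficient condition for convergence that can be verified by a finite computation must miss some convergent initial weights. The same holds for divergence.

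**Remark 5.7.** These results concern the iteration. An equivalent weight can still be sought directly from the convex conditions $\mathcal M(Q-Q_T)=0$ and $Q>0$, which do not require knowing $Q_T$, since $\mathcal M(Q-Q_T)=K_T^\top+\mathcal M(Q+K_T^\top K_T)$.

The weights (11) lie in a proper affine subspace, and we have not tried to minimize $n$. We make no claim about typical initial weights, rounding errors or deterministic systems. A model-free implementation inherits the results whenever it reproduces the iterates exactly, but we have not checked the rank conditions of [4] for our problems.

## 6. An example

The divergence mechanism of Theorem 5.5 can be checked by hand when $q=0$. Take the undamped algorithm with
$$A=\begin{bmatrix}-\frac14&0\\0&-\frac12\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad D=0,\quad Q_T=\begin{bmatrix}\frac1{16}&0\\0&\frac18\end{bmatrix}.$$
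Then $P_T=\operatorname{diag}(\frac14,\frac18)$, $K_T=[-\frac14\ \ 0]$ and $\mathcal T(Q)=Q+Q_{22}\mathbf e_1\mathbf e_1^\top$. The gain error $e_i=(u_i,v_i)$ obeys
$$u_{i+1}=u_i+u_i^2+v_i^2,\qquad v_{i+1}=(1+u_i)v_i.$$

Every diagonal $0<Q^0\le Q_T$ gives $v_0=0$ and $-\frac3{16}<u_0\le0$, so $K^i\to K_T$. Now take
$$Q^0=\frac1{32}\begin{bmatrix}1&-1\\-1&3\end{bmatrix}.$$
This weight also satisfies $0<Q^0\le Q_T$, and it gives $e_0=(-\frac1{16},-\frac1{32})$. In the variables of Lemma 5.1,
$$z_i\equiv-\frac1{32},\qquad a_i=-\frac1{16}+\frac1{1024}\sum_{l<i}\eta_l.$$
If $a_i$ stayed nonpositive, the argument of Theorem 5.5 would give $\sum\eta_l=\infty$, which is impossible. Hence $a_i$ changes sign and $|K^i|\to\infty$.

Here $\mathcal E_i$ exceeds its threshold because $z_i$ never decays. In Section 5, a machine decides whether the threshold is crossed.
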